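# Sharp Limits of Model Ensemble for Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field Langevin dynamics (MFLD) describes noisy gradient training of two-layer networks at temperature $\lambda$. Nitanda et al. (2025) proposed averaging $M$ independently trained networks of width $N$. Their bound on the squared distance to the infinite-width predictor contains a term of order $1/(\lambda N)$ that does not decay with $M$, and they asked whether its dependence on $\lambda$ can be improved. We show that, under their assumptions, it can be improved neither in $\lambda$ nor in $N$: a $\tanh$ network with the Huber loss attains it for every $M$. More generally, we determine the worst-case error up to absolute constants for all $M$, $N$ and $\lambda\le1$, and for every Hölder exponent of the second derivative of the loss. When that derivative is Lipschitz, the answer is $\min\{1,\frac1{MN}+\frac1{(\lambda N)^2}\}$. The upper bound rests on a concentration inequality for the finite-particle Gibbs distribution that involves neither the dimension nor a log-Sobolev constant.

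## 1 Introduction

A *mean-field neural network* (MFNN) of width $N$ is a predictor $\frac1N\sum_{i=1}^Nh(x^i,\cdot)$, where $h(x,\cdot)$ is a neuron with parameter $x$. Training it by noisy gradient descent leads to *mean-field Langevin dynamics* (Mei et al., 2018; Hu et al., 2021). At infinite width, this dynamics converges to the minimizer $\mu_*$ of a risk with entropic regularization of strength $\lambda$ (Nitanda et al., 2022; Chizat, 2022). The cost of finite width is measured by *propagation of chaos* (PoC). Chen et al. (2022) and Suzuki et al. (2023a) bounded this cost uniformly in time. Nitanda (2024) and Nitanda et al. (2025) made the bound independent of the constant in the log-Sobolev inequality (LSI).

Nitanda et al. (2025) also applied PoC to the average of $M$ independent networks. At equilibrium, they bounded its mean squared distance to the infinite-width predictor by
$$O\Big(\frac1{MN}+\frac1{M\sqrt{\lambda N}}+\frac1{\lambda N}\Big).\tag{1}$$
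Their concluding discussion asks whether the factor $1/\lambda$ is only a result of measuring chaos by the Kullback–Leibler divergence.

One might also expect to improve the exponent of $N$. For pairwise interactions, a fixed number of particles is within relative entropy $O(N^{-2})$ of the mean-field limit (Lacker, 2022; Kook et al., 2024; Ren and Wang, 2024). The result of Ren and Wang covers the squared loss at every temperature, with constants that depend on LSI constants. Arnese and Lacker (2026) obtained the same rate for smooth non-pairwise dynamics. They also showed that it fails for a non-differentiable drift built from the Wasserstein distance.

The closest result is due to Sharrock et al. (2026). For a fixed problem with a $C^\infty$ convex loss, they computed the $1/N$ term of the bias as $N\to\infty$. Their coefficient is $O(1/\lambda)$ in $L^2(\mu_*)$, which suggests a squared bias of order $(\lambda N)^{-2}$. However, their remainder depends on the problem, so the expansion does not say at what width this rate begins. It also does not cover the class of losses for which (1) was proved.

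In this work, we determine how far (1) can be improved.

### 1.1 Contributions

Suppose that the second derivative of the loss is $s$-Hölder, with $s\in[0,1]$, and is bounded below by $\kappa\ge0$. The case $s=\kappa=0$ is the setting of (1). Define
$$H=\kappa+\lambda+N^{-s/2},\qquad \varepsilon=\frac1{(\lambda N)^2}+\frac1{\lambda N^{1+s}H}.\tag{2}$$
We prove that the worst-case mean squared error of the ensemble has order $\min\{1,\frac1{MN}+\varepsilon\}$ (Theorem 5). Three special cases follow, each capped at a constant.

| Class of convex losses | Worst-case error |
|---|---|
| $s=0$ (contains the Huber loss) | $\frac1{\lambda N}$ |
| $0<s<1$ and $\kappa\asymp1$ | $\frac1{MN}+\frac1{(\lambda N)^2}+\frac1{\lambda N^{1+s}}$ |
| $s=1$ (contains the squared and logistic losses) | $\frac1{MN}+\frac1{(\lambda N)^2}$ |

- We construct two explicit networks whose squared biases attain the two terms of $\varepsilon$ (Theorems 1 and 2). The first shows that the last term of (1) is optimal, which answers the question above.
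- We prove a matching upper bound at every width (Theorems 3 and 4). It removes the middle term of (1). It also gives the sharp order of the one-particle relative entropy, jointly in $N$ and $\lambda$ (Corollary 1).
- We determine how many networks a budget of $K$ neurons can be split into. For $s=1$, the error $O(1/K)$ is guaranteed exactly up to $M\asymp\lambda\sqrt K$. For $s=0$, the worst-case error grows linearly in $M$ until it is of order one.

### 1.2 Notations

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The standard Gaussian distribution on $\mathbb R^d$ is $\gamma_d$, and $\gamma$ is the density of $\gamma_1$. The coordinate vectors are $e_j$. For $\mathbf x=(x^1,\dots,x^N)$, let $\rho_{\mathbf x}=\frac1N\sum_i\delta_{x^i}$. Throughout,
$$\tau=\frac1{\lambda N}.$$

We use the following standard facts (see Boucheron et al., 2013). For bounded $g$,
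$$\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g,\tag{3}$$
and $\mathrm{KL}(\mu\|\nu)$ is the smallest number for which this holds for all such $g$. If $g$ takes values in an interval of length $2$, Hoeffding's lemma gives $\mathbb E_\nu e^{t(g-\mathbb E_\nu g)}\le e^{t^2/2}$, and Pinsker's inequality gives $(\mathbb E_\mu g-\mathbb E_\nu g)^2\le2\mathrm{KL}(\mu\|\nu)$. Applying the same Markov kernel to $\mu$ and $\nu$ does not increase $\mathrm{KL}(\mu\|\nu)$.

## 2 Preliminaries

### 2.1 Problem setting

Let $h:\mathbb R^d\times\mathcal Z\to[-1,1]$ have a bounded and Lipschitz gradient in its first argument, and write $f_\mu(z)=\mathbb E_{X\sim\mu}h(X,z)$. Given examples $(z_j,y_j)_{j=1}^n$ and coefficients $\lambda\in(0,1]$ and $\lambda'>0$, set
$$F(\mu)=\frac1n\sum_{j=1}^n\ell(f_\mu(z_j),y_j)+\lambda'\mathbb E_\mu\|X\|_2^2,\qquad\mathcal L(\mu)=F(\mu)+\lambda\int\mu\log\mu.$$
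Derivatives of $\ell$ are taken in the first argument. Fix $s\in[0,1]$ and $\kappa\in[0,1/2]$.

**Assumption 1.** For each $y$, the derivative $\ell'(\cdot,y)$ is Lipschitz on $[-1,1]$, and $\kappa\le\ell''(\cdot,y)\le1$ almost everywhere. If $s>0$, then $\ell(\cdot,y)$ is $C^2$ and $|\ell''(u,y)-\ell''(v,y)|\le|u-v|^s$ for $u,v\in[-1,1]$.

When $s>0$, we extend the loss to $\mathbb R$ by keeping $\ell''$ constant on each side of $[-1,1]$. This preserves the stated bounds. Normalizing the constants to one loses nothing: for $|h|\le R$ and $\ell''\le L$, rescaling replaces $\lambda$ by $\lambda/(LR^2)$ and multiplies squared errors by $R^2$.

The unique minimizer of $\mathcal L$ satisfies (Hu et al., 2021; Chizat, 2022)
$$\mu_*(\mathrm dx)\propto\exp\Big(-\frac{\lambda'}\lambda\|x\|_2^2-\frac1{\lambda n}\sum_j\ell'(f_{\mu_*}(z_j),y_j)h(x,z_j)\Big)\mathrm dx.\tag{4}$$

### 2.2 Mean-field Langevin dynamics and model ensemble

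The finite-particle MFLD is $\mathrm d\mathbf X_t=-N\nabla_{\mathbf x}F(\rho_{\mathbf X_t})\mathrm dt+\sqrt{2\lambda}\,\mathrm d\mathbf W_t$. Its law converges in total variation to
$$\mu_*^{(N)}(\mathrm d\mathbf x)\propto\exp\big(-\tfrac N\lambda F(\rho_{\mathbf x})\big)\mathrm d\mathbf x.$$
For independent networks $\mathbf X_1,\dots,\mathbf X_M$, the error of the ensemble at $z$ is
$$\mathrm{err}(z)=\frac1M\sum_{m=1}^Mf_{\rho_{\mathbf X_m}}(z)-f_{\mu_*}(z).$$
Unless stated otherwise, each network has law $\mu_*^{(N)}$. We study
$$\mathcal E_{s,\kappa}(M,N,\lambda)=\sup\mathbb E[\mathrm{err}(z)^2].$$
The supremum is over all choices of $d$, $n$, $\lambda'$, neuron, data, input $z$, and loss satisfying Assumption 1. A lower bound on $\mathcal E_{s,\kappa}$ limits the particle term of any guarantee that holds for all training times.

For comparison, let $\mu_k^{(N)}$ be the law after $k$ noisy gradient steps of size $\eta<1/(2\lambda')$, started from independent, identically distributed particles. Nitanda et al. (2025, Lemma 2 and Theorem 1) proved
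$$\frac1N\mathrm{KL}(\mu_k^{(N)}\|\mu_*^{\otimes N})\le D_k:=\frac B{\lambda N}+\frac{\delta_\eta}{\alpha\lambda^2}+e^{-\alpha\lambda\eta k}\frac{\Delta_0}\lambda.\tag{5}$$
Here $B$ is an absolute constant in our normalization, $\alpha$ is an LSI constant for the conditional laws of one particle under $\mu_*^{(N)}$, $\Delta_0$ is the initial objective gap, and $\delta_\eta\to0$ as $\eta\to0$. Their Theorem 3 bounds the mean squared error by $\frac4{MN}+\frac8M\sqrt{D_k}+2D_k$, which becomes (1) in the limit.

## 3 Main Result I: Lower Bounds for Model Ensemble

Averaging does not change $\mathbb E[\mathrm{err}(z)]$, so we look for networks with a large bias. Both examples below take $\mathcal Z$ to be the unit ball and $\lambda'=\lambda/2$. The regularizer is then $\lambda\mathrm{KL}(\mu\|\gamma_d)$ up to a constant, which is the scaling used by Suzuki et al. (2023b).

In both examples, the first two derivatives of $h(\cdot,z)$ are bounded by absolute constants, and $|h(x,z)-h(x,z')|\le\|x\|_2\|z-z'\|_2$. They therefore satisfy the assumptions of both the point-wise and the uniform bounds of Nitanda et al. (2025).

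### 3.1 Bias from varying curvature of the loss

**Example 1.** Let $h(x,z)=\tanh(x^\top z)$ and $n=d=\lceil H/(c_0\lambda)\rceil$, where $c_0\in(0,1]$ is a sufficiently small absolute constant. Take $z_j=e_j$. For every example, use the loss
$$\ell(u)=\frac\kappa2u^2+\frac{\max\{u,0\}^{2+s}}{2(1+s)(2+s)},\qquad|u|\le1.$$
Since $\ell''(u)=\kappa+\frac12|u|^s\mathbf 1_{u>0}$, Assumption 1 holds.

The distribution $\gamma_d$ minimizes both the risk and the regularizer. Hence $\mu_*=\gamma_d$ and $f_{\mu_*}\equiv0$. At finite width, each training output fluctuates on the scale $N^{-1/2}$, and positive fluctuations cost more than negative ones. This shifts every coordinate of every neuron slightly downward. A test input along $(1,\dots,1)$ adds up these $d$ shifts.

**Theorem 1.** *In Example 1, for every $N\ge2$ there is $z\in\mathcal Z$ such that, for all $M$,*
$$\big(\mathbb E[\mathrm{err}(z)]\big)^2\ge c\min\Big\{1,\frac1{\lambda N^{1+s}H}\Big\}.$$
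*For $s=0$, the right-hand side has order $\min\{1,1/(\lambda N)\}$.*

The proof is in Appendix A.1.

**Remark (Huber loss).** Let $\mathrm{Hub}(v)$ equal $v^2/2$ for $|v|\le1$ and $|v|-1/2$ otherwise. For $|u|\le1$,
$$\tfrac12\big(\mathrm{Hub}(u-1)+\mathrm{Hub}(u+2)\big)=\tfrac14\max\{u,0\}^2+1.$$
Thus Example 1 with $s=\kappa=0$ is Huber regression in which each $e_j$ appears with the labels $1$ and $-2$. This data set depends on $\lambda$ but not on $N$ or $M$.

### 3.2 Bias for the squared loss

A second source of bias remains when the curvature is constant. Neurons with a large output weight add more noise to the training outputs, so a finite network shrinks that weight.

**Example 2.** Let $n=\lceil3/\lambda\rceil$, $x=(x_0,\dots,x_{n+1})$ and $h(x,z)=\tanh(x_0)\tanh(x^\top z)$. Take $z_j=e_j$ and $y_j=0$ for $1\le j\le n$, and let $\ell(u,y)=\frac12(u-y)^2$. Assumption 1 holds for all $s$ and $\kappa$.

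**Theorem 2.** *In Example 2, for all $M,N\ge1$,*
$$|\mathbb E[\mathrm{err}(e_0)]|\ge c\min\Big\{1,\frac1{\lambda N}\Big\},\qquad\max_{z\in\{e_0,e_{n+1}\}}\mathbb E[\mathrm{err}(z)^2]\ge c\min\Big\{1,\frac1{MN}+\frac1{(\lambda N)^2}\Big\}.$$

The proof is in Appendix A.2.

## 4 Main Result II: Matching Upper Bound and Optimal Ensemble Size

We now show that no problem satisfying Assumption 1 is worse than these two examples by more than a constant factor.

### 4.1 Concentration of the finite-particle Gibbs distribution

We start from the Bregman representation of $\mu_*^{(N)}$ due to Nitanda (2024). Equip $\mathbb R^n$ with the inner product $\langle v,v'\rangle=\frac1n\sum_jv_jv_j'$ and its norm $\|\cdot\|$. With $m_j=f_{\mu_*}(z_j)$, define
$$\phi_j(x)=h(x,z_j)-m_j,\qquad w_j(u)=\ell(m_j+u,y_j)-\ell(m_j,y_j)-\ell'(m_j,y_j)u,$$
$$\bar\phi(\mathbf x)=\frac1N\sum_{i=1}^N\phi(x^i),\qquad W(v)=\frac N{\lambda n}\sum_{j=1}^nw_j(v_j).$$

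**Lemma 1.** *We have $\mu_*^{(N)}=Z^{-1}e^{-W(\bar\phi)}\mu_*^{\otimes N}$, where $W\ge0$ and $\log Z\ge-N\tau/2$.*

*Proof.* Expand each loss around $m_j$. By (4), the linear terms and the weight decay produce $\mu_*^{\otimes N}$, and the remainder is $W(\bar\phi)$. We have $0\le w_j(u)\le u^2/2$ and $\mathbb E_{\mu_*^{\otimes N}}\bar\phi_j^2\le1/N$. Jensen's inequality therefore gives $\log Z\ge-1/(2\lambda)$. ∎

The lemma bounds the density of $\mu_*^{(N)}$ relative to $\mu_*^{\otimes N}$ by $e^{N\tau/2}$. The next theorem shows that, against product test functions, the exponent can be lowered to order $N\varepsilon$. The price is an $L^2$ norm in place of an $L^1$ norm.

**Theorem 3.** *Under Assumption 1, for every $N\ge1$ and every bounded measurable $g:\mathbb R^d\to\mathbb R$,*
$$\log\mathbb E_{\mu_*^{(N)}}\exp\Big(\sum_{i=1}^Ng(X^i)\Big)\le\frac N2\log\mathbb E_{\mu_*}e^{2g}+CN\varepsilon.\tag{6}$$

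The proof is in Appendix A.3. It maximizes the defect in (6) over $g$ and over a penalized shift of the training outputs, in the spirit of sup-convolution (Lasry and Lions, 1986). Optimality in $g$ makes the tilted particle system concentrate. Optimality in the shift forces its marginal to be close to $\mu_*$. Resampling a small fraction of its particles then gives a trial distribution that bounds $Z$ from below.

**Corollary 1.** *The one-particle marginal of $\mu_*^{(N)}$ satisfies $\mathrm{KL}(\mu_{*,1}^{(N)}\|\mu_*)\le C\varepsilon$. Whenever $\varepsilon\le1$, this divergence is at least $c\varepsilon$ in one of Examples 1 and 2.*

*Proof.* Jensen's inequality in (6) gives $\mathbb E_{\mu_{*,1}^{(N)}}[2g]-\log\mathbb E_{\mu_*}e^{2g}\le2C\varepsilon$. Take the supremum over $g$. The lower bound follows from Pinsker's inequality and the bias bounds in Theorems 1 and 2. ∎

### 4.2 Model approximation error

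We pass to arbitrary laws by a change of measure, as Nitanda et al. (2025) did for their uniform bound.

**Theorem 4.** *Suppose Assumption 1 holds. Let $\mathbf X_1,\dots,\mathbf X_M$ be independent with any common law $\mu^{(N)}$, and let $\mathcal T\subset\mathcal Z$ be finite. Then*
$$\mathbb E\max_{z\in\mathcal T}\mathrm{err}(z)^2\le\frac{8\log(2|\mathcal T|)}{MN}+\min\Big\{C\varepsilon+\frac8N\mathrm{KL}(\mu^{(N)}\|\mu_*^{(N)}),\ \frac8N\mathrm{KL}(\mu^{(N)}\|\mu_*^{\otimes N})\Big\}.$$

*Proof.* First let the networks have law $\mu_*^{(N)}$. Apply (6) to $g=t(h(\cdot,z)-f_{\mu_*}(z))$. Hoeffding's lemma and independence give
$$\mathbb Ee^{tMN\mathrm{err}(z)}\le e^{MN(t^2+C\varepsilon)}\qquad(t\in\mathbb R).$$
Set $t=G/(2\sqrt{MN})$, integrate over $G\sim\gamma_1$, and sum over $z$. This yields
$$\mathbb E\exp\Big(\frac{MN}8\max_{z\in\mathcal T}\mathrm{err}(z)^2\Big)\le\sqrt2\,|\mathcal T|e^{CMN\varepsilon}.$$
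For networks with law $\mu_*^{\otimes N}$, Hoeffding's lemma gives the same inequality with $\varepsilon$ replaced by zero. Apply (3) to the $M$-fold products, once with each reference law. ∎

By (5), the second alternative bounds the mean squared error at iteration $k$ by $\frac6{MN}+8D_k$. Thus the square-root term in the earlier bound is unnecessary at every iteration. In the first alternative, the divergence decays along continuous-time MFLD as $e^{-2\bar\alpha\lambda t}$, where $\bar\alpha$ is the LSI constant of $\mu_*^{(N)}$. Chewi et al. (2024) and Wang (2024) give estimates of $\bar\alpha$ that are uniform in $N$.

The size of $\mathcal T$ enters only the first term. When $\mathcal T$ is a net of the input space, the input dimension therefore multiplies only $1/(MN)$. In the uniform bound of Nitanda et al. (2025, Theorem 4), it also multiplies $1/(\lambda N)$.

**Theorem 5 (Worst-case ensemble error).** *For all $M,N\ge1$, $\lambda\in(0,1]$, $s\in[0,1]$ and $\kappa\in[0,1/2]$,*
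$$\mathcal E_{s,\kappa}(M,N,\lambda)\asymp\min\Big\{1,\ \frac1{MN}+\frac1{(\lambda N)^2}+\frac1{\lambda N^{1+s}(\kappa+\lambda+N^{-s/2})}\Big\}.$$

*Proof.* The upper bound follows from Theorem 4 and $|\mathrm{err}|\le2$. For $N\ge2$, the lower bound follows by taking the larger of the bounds in Theorems 1 and 2. For $N=1$ we have $\tau\ge1$, so Theorem 2 suffices. ∎

**Choice of ensemble size.** Fix a budget $K=MN$. Since $\varepsilon$ decreases with $N$, a single network always has the best worst-case order. What varies is the cost of splitting the budget for parallel training.

- For $s=0$, the error has order $\min\{1,M/(\lambda K)\}$. If $\lambda K\ge1$, the choice $M\asymp(\lambda K)^{1/3}$ obtained by optimizing (1) is worse than $M=1$ by a factor of order $(\lambda K)^{1/3}$.
- For $s=1$, the last term in (2) is at most the first, and the error has order $\min\{1,\frac1K+\frac{M^2}{(\lambda K)^2}\}$. It stays of order $1/K$ up to $M\asymp\lambda\sqrt K$, and then grows quadratically in $M$ until it is of order one.

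In every class, a vanishing worst-case error requires $\lambda N\to\infty$, however many networks are averaged.

## Conclusion and Discussion

We determined the worst-case error of an ensemble of MFNNs at equilibrium. For convex losses with a Lipschitz derivative, the term $1/(\lambda N)$ is attained by the bias of a single prediction, so replacing relative entropy by a weaker metric cannot remove it. Further smoothness of the loss reduces this term to $1/(\lambda N)^2$, and the squared loss shows that it cannot be reduced further.

Our examples let the dimension and the sample size grow as $\lambda\to0$, up to order $1/\lambda$, and they use $\lambda'=\lambda/2$. Rescaling $x$ transfers them to any other $\lambda'$, but changes the derivative bounds of $h$. We have not determined the optimal dependence on $\lambda$ in fixed dimension, or when $\lambda'$ and those derivative bounds are all held fixed. Unbounded neurons are also outside our analysis.

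## References

- Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, F., Ren, Z., and Wang, S. (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
- Chewi, S., Nitanda, A., and Zhang, M. S. (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- Hu, K., Ren, Z., Šiška, D., and Szpruch, Ł. (2021). Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Statist.*, 57.
- Kook, Y., Zhang, M. S., Chewi, S., Erdogdu, M. A., and Li, M. (2024). Sampling from the mean-field stationary distribution. *COLT*.
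- Lacker, D. (2022). Quantitative approximate independence for continuous mean field Gibbs measures. *Electron. J. Probab.*, 27.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*, 115.
- Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. *NeurIPS*.
- Nitanda, A., Lee, A., Tan, D. X. K., Sakaguchi, M., and Suzuki, T. (2025). Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784.
- Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Ren, Z. and Wang, S. (2024). Size of chaos for Gibbs measures of mean field interacting diffusions. arXiv:2411.14236.
- Sharrock, L., McLatchie, Y., Frazier, D. T., and Knoblauch, J. (2026). Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331.
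- Suzuki, T., Wu, D., and Nitanda, A. (2023a). Convergence of mean-field Langevin dynamics: time and space discretization, stochastic gradient, and variance reduction. *NeurIPS*.
- Suzuki, T., Wu, D., Oko, K., and Nitanda, A. (2023b). Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*.
- Wang, S. (2024). Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv preprint.

## Appendix A: Proofs

Let $T,T_1,T_2,\dots$ be independent copies of $\tanh G$, where $G\sim\gamma_1$, and put $v_0=\mathbb ET^2$.

### A.1 Bias from varying curvature (Section 3.1)

*Proof of Theorem 1.* Put $\beta=1/(\lambda d)$ and $b=\beta N^{-(1+s)/2}$. Since $H/(c_0\lambda)\ge1$,
$$\frac{c_0}{2H}\le\beta\le\frac{c_0}H,\qquad db^2=\frac\beta{\lambda N^{1+s}}\ge\frac{c_0}{2\lambda N^{1+s}H}.\tag{7}$$

**Step 1: the law of one neuron.** The density of $\mu_*^{(N)}$ is proportional to
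$$\prod_{j=1}^d\Big[\exp\Big(-N\beta\,\ell\Big(\frac1N\sum_{i=1}^N\tanh x_j^i\Big)\Big)\prod_{i=1}^N\gamma(x_j^i)\Big].$$
Hence one neuron has law $p^{\otimes d}$, where
$$p(x)=\frac{\Phi(\tanh x)}{\mathbb E\Phi(T)}\gamma(x),\qquad\Phi(t)=\mathbb Ee^{-N\beta\ell(U_t/\sqrt N)},\qquad U_t=\frac{t+T_2+\dots+T_N}{\sqrt N}.$$
For $|t|\le1$ and $N\ge2$, we have $\mathbb EU_t^2\ge v_0/2$, and Hoeffding's lemma gives $\mathbb EU_t^6\le C$. By Hölder's inequality,
$$c\le\mathbb E|U_t|^r\le C\qquad(1\le r\le6),\tag{8}$$
with constants independent of $c_0$. By (7), $N\beta\ell(U_t/\sqrt N)\le c_0(U_t^2+|U_t|^{2+s})$. For small $c_0$, it follows that $\frac12\le\Phi\le1$.

**Step 2: the odd part of $\Phi$.** Let $\psi(u)=e^{-N\beta\ell(-u)}-e^{-N\beta\ell(u)}$. Since $U_{-t}$ and $-U_t$ have the same law,
$$\frac{\mathrm d}{\mathrm dt}\big(\Phi(-t)-\Phi(t)\big)=\frac1N\mathbb E\psi'(U_t/\sqrt N).\tag{9}$$
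The function $\psi'$ is even. For $u\ge0$, we have $\psi=e^{-a_1}(1-e^{-a_2})$ with
$$a_1(u)=\frac{N\beta\kappa u^2}2,\qquad a_2(u)=\frac{N\beta u^{2+s}}{2(1+s)(2+s)}.$$
Thus $\psi'=a_2'e^{-a_1-a_2}-a_1'e^{-a_1}(1-e^{-a_2})$. Using $1-e^{-v}\le v$ and $a_1'a_2=\frac2{2+s}a_1a_2'$, we obtain
$$a_2'(1-2a_1-a_2)\le\psi'\le a_2'.$$
At $u=|U_t|/\sqrt N$,
$$\frac{a_2'}N=\frac{b|U_t|^{1+s}}{2(1+s)},\qquad2a_1+a_2\le c_0(U_t^2+|U_t|^{2+s}).$$
By (8), we can fix $c_0$ so small that (9) lies between $cb$ and $Cb$. Integrating gives
$$cbt\le\Phi(-t)-\Phi(t)\le Cbt\qquad(0\le t\le1).$$
Therefore the function $p_o(x)=\frac12(p(-x)-p(x))$ satisfies
$$cb\tanh(x)\gamma(x)\le p_o(x)\le Cb\,\gamma(x)\qquad(x\ge0).\tag{10}$$

**Step 3: the test input.** Take $z=t_0(1,\dots,1)$ with $t_0=\min\{d^{-1/2},(db)^{-1}\}$, so that $\|z\|_2\le1$. For $\theta\in[0,1]$, define
$$p_\theta(x)=\frac{p(x)+p(-x)}2-\theta p_o(x),\qquad J(\theta)=\mathbb E_{X\sim p_\theta^{\otimes d}}\tanh(X^\top z).$$
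Each $p_\theta$ is a probability density bounded by $2\gamma$. By (10), its mean is at most $Cb$ in absolute value. Symmetry gives $J(0)=0$, and $p_1=p$ gives $J(1)=\mathbb E[\mathrm{err}(z)]$.

Let $S=t_0\sum_{j=2}^dX_j$ under $p_\theta^{\otimes d}$. Then $\mathbb ES^2\le2t_0^2d+C(t_0db)^2\le C$, and
$$-J'(\theta)=d\int_0^\infty p_o(x)\,\mathbb E\big[\tanh(S+t_0x)-\tanh(S-t_0x)\big]\mathrm dx.$$
The integrand is nonnegative. Since $\tanh'(v)\ge e^{-2|v|}$, for $x\in[0,1]$ the expectation is at least $2t_0x\,\mathbb Ee^{-2(|S|+1)}\ge ct_0x$. By (10),
$$-J'(\theta)\ge c\,dbt_0=c\min\{\sqrt d\,b,1\}.$$
Integrate over $\theta$, square, and use (7). ∎

### A.2 Bias for the squared loss (Section 3.2)

*Proof of Theorem 2.* The standard Gaussian has zero risk and minimizes the regularizer, so $\mu_*=\gamma_{n+2}$. Thus $f_{\mu_*}(e_0)=v_0$ and $f_{\mu_*}(e_{n+1})=0$.

Put $\beta=1/(\lambda n)\le1/3$ and $A_i=\tanh x_0^i$. Relative to the standard Gaussian, $\mu_*^{(N)}$ has density proportional to
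$$\prod_{j=1}^n\exp\Big(-\frac\beta{2N}\Big(\sum_{i=1}^NA_i\tanh x_j^i\Big)^2\Big).$$
Integrate out all coordinates with $j\ge1$, and condition on $x_0^2,\dots,x_0^N$. The conditional density of $x_0^1$ is proportional to $\gamma(x)\zeta(|\tanh x|)^n$, where
$$\zeta(A)=\mathbb E\chi(AT),\qquad\chi(v)=\mathbb Ee^{-V_v^2/2},\qquad V_v=\sqrt{\frac\beta N}\Big(v+\sum_{i=2}^NA_iT_i\Big).$$
For $|v|\le1$, we have $\mathbb EV_v^2\le\beta\le1/3$. The inequality $(1-t^2)e^{-t^2/2}\ge1-\frac32t^2$ then gives
$$\chi''(v)=-\frac\beta N\mathbb E\big[(1-V_v^2)e^{-V_v^2/2}\big]\le-\frac\beta{2N}.$$
Since $\chi$ is even, $v\chi'(v)\le-\beta v^2/(2N)$. Hence $\zeta'(A)\le-\beta v_0A/(2N)$ on $[0,1]$. As $0<\zeta\le1$, this implies $(n\log\zeta)'(A)\le-\tau v_0A/2$.

Let $\omega=\frac{v_0}4\min\{1,\tau\}$. We have shown that $\zeta(A)^ne^{\omega A^2}$ is nonincreasing on $[0,1]$. A nonincreasing function of $A$ has nonpositive covariance with $A^2$ under any law on $[0,1]$. Therefore the conditional mean of $A_1^2$ is at most
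$$m(\omega):=\frac{\mathbb E[T^2e^{-\omega T^2}]}{\mathbb E[e^{-\omega T^2}]}.$$
On $[0,1]$, the derivative $-m'$ is the variance of $T^2$ under a law whose density relative to the law of $T$ is at least $e^{-1}$. So $-m'\ge e^{-1}\mathrm{Var}(T^2)$. Since $m(0)=v_0$,
$$\mathbb E[\mathrm{err}(e_0)]=\mathbb EA_1^2-v_0\le-c\min\{1,\tau\}.$$
This proves the first claim.

The coordinates $x_{n+1}^i$ are standard Gaussian and independent of one another and of all other coordinates. Hence $\mathbb E[\mathrm{err}(e_{n+1})^2]=v_0\mathbb EA_1^2/(MN)$. If $\mathbb EA_1^2\ge v_0/2$, this is at least $c/(MN)$. Otherwise, the squared bias at $e_0$ is at least $v_0^2/4$. Together with the first claim, either case proves the second. ∎

### A.3 Concentration of the Gibbs distribution (Section 4.1)

We first bound how much a shift can lower the expectation of one loss term.

**Lemma A.** *Let $s\in(0,1]$. Suppose $w\in C^2(\mathbb R)$ satisfies $w(0)=w'(0)=0$, $w''\ge\kappa\ge0$, and $|w''(u)-w''(v)|\le|u-v|^s$. Let $\xi$ be a bounded random variable with $\mathbb E\xi=0$ and $\mathbb E|\xi|^3\le\sigma^3$. Then, for every $\delta\in\mathbb R$,*
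$$\mathbb E[w(\xi)-w(\xi+\delta)]-\frac\lambda8\delta^2\le\min\Big\{\frac{2\sigma^{2+2s}}{\kappa+\lambda},\ 5\sigma^{2+s}\Big\}.$$

*Proof.* Let $U(\delta)=\mathbb Ew(\xi+\delta)$ and $A=w''(0)\ge0$. We have $U''\ge\kappa$ and $|U'(0)|=|\mathbb E[w'(\xi)-A\xi]|\le\sigma^{1+s}$. The left-hand side is therefore at most $\sigma^{1+s}|\delta|-\frac{\kappa+\lambda}8\delta^2$. Maximizing over $\delta$ gives the first bound.

For the second, we use $|w(u)-Au^2/2|\le|u|^{2+s}/2$. This gives
$$U(0)\le\tfrac A2\mathbb E\xi^2+\tfrac12\sigma^{2+s}.$$
If $|\delta|\le\sigma$, it also gives $U(\delta)\ge\frac A2\mathbb E\xi^2-\frac12(2\sigma)^{2+s}$. If $|\delta|>\sigma$, Jensen's inequality and the monotonicity of $w$ on each half-line give
$$U(\delta)\ge w(\delta)\ge w(\sigma\operatorname{sgn}\delta)\ge\tfrac A2\mathbb E\xi^2-\tfrac12\sigma^{2+s}.$$
In both cases $U(0)-U(\delta)\le5\sigma^{2+s}$. ∎

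*Proof of Theorem 3.* Lemma 1 and the Cauchy–Schwarz inequality give (6) with $N\tau/2$ in place of $CN\varepsilon$. This suffices if $s=0$, since then $\tau\le3\varepsilon$. It also suffices if $\tau>10^{-3}$, since then $\tau\le10^3\varepsilon$. Assume from now on that $s>0$ and $\tau\le10^{-3}$. Note that $1/N\le\tau$.

Write $\mu=\mu_*$. We will use only two properties of $\phi$: it has mean zero under $\mu$, and each coordinate takes values in an interval of length $2$. Both properties, and hence the bound $\log Z\ge-N\tau/2$, survive conditional expectation. Conditional expectations on finite partitions approximate $(\phi,g)$ uniformly outside a null set, and both sides of (6) are continuous under this approximation. We may therefore assume that $\mu$ is a strictly positive distribution on a finite set.

For $a\in\mathbb R^n$ and a function $u\ge0$ with $\mathbb E_\mu u^2=1$, define
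$$\Gamma(a,u)=\log\mathbb E_{\mu^{\otimes N}}\Big[e^{-W(\bar\phi+a)}\prod_{i=1}^Nu(X^i)\Big]-\frac N2\|a\|^2.$$
Taking $a=0$ and $u=e^g/(\mathbb E_\mu e^{2g})^{1/2}$ shows that it suffices to prove
$$\max\Gamma\le\log Z+CN\varepsilon.\tag{11}$$

**Step 1: a maximizer.** The function $\Gamma$ is continuous, $u$ ranges over a compact set, and $\Gamma(a,u)\le-N\|a\|^2/2$. So a maximizer exists. Fix one and call it $(a,u)$. Comparing with $\Gamma(0,1)=\log Z$ gives
$$\|a\|^2\le\tau.\tag{12}$$

The expectation defining $\Gamma$ is a polynomial in the values of $u$ with nonnegative coefficients. Thus $u$ maximizes it over the entire sphere $\mathbb E_\mu u^2=1$, without the sign constraint. The Lagrange condition reads
$$u(x)\propto\mathbb E_{\mu^{\otimes(N-1)}}\Big[e^{-W(\bar\phi(x,X^2,\dots,X^N)+a)}\prod_{i=2}^Nu(X^i)\Big].\tag{13}$$
In particular, $u>0$. Define probability distributions
$$q=u^2\mu,\qquad Q\propto e^{-W(\bar\phi+a)}(u\mu)^{\otimes N}.$$
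By (13), every one-particle marginal of $Q$ equals $q$.

**Step 2: concentration under $Q$.** For any function $\psi$, compare $u$ with the competitor $ue^\psi/(\mathbb E_qe^{2\psi})^{1/2}$. Maximality gives
$$\mathbb E_Qe^{\sum_i\psi(X^i)}\le(\mathbb E_qe^{2\psi})^{N/2}.$$
Let $\xi=\bar\phi-\mathbb E_q\phi$, and take $\psi=t(\phi_j-\mathbb E_q\phi_j)/N$. Hoeffding's lemma yields $\mathbb E_Qe^{t\xi_j}\le e^{t^2/N}$ for all $t$. Hence, for every $j$,
$$\mathbb E_Q\xi_j=0,\qquad(\mathbb E_Q|\xi_j|^3)^{1/3}\le C/\sqrt N.\tag{14}$$

**Step 3: $q$ is close to $\mu$.** We show that
$$q\le e^\theta\mu,\qquad\text{where }\theta=32\tau+12\|a\|.\tag{15}$$
Let $\nu=u\mu/\mathbb E_\mu u$ and $\tilde\phi=\phi-\mathbb E_\nu\phi$. The range condition on $\phi$ gives
$$\|\tilde\phi(x)\|\le2,\qquad\|\tilde\phi(x)-\tilde\phi(x')\|\le2,\qquad\mathbb E_\nu\|\tilde\phi\|^2\le1.$$
For $v\in\mathbb R^n$, set
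$$\Psi(v)=-\log\mathbb E_{\nu^{\otimes(N-1)}}\exp\Big(-W\Big(v+\frac{\mathbb E_\nu\phi}N+\frac1N\sum_{i=2}^N\phi(X^i)\Big)\Big)+\frac N2\|v\|^2-\Psi_0.$$
This function is coercive. Choose the constant $\Psi_0$ so that its minimum is zero, and let $v_*$ be a minimizer.

The Hessian of the first term is a weighted mean of $\nabla^2W$ minus a covariance operator. Since $\nabla^2W\preceq(N/\lambda)I$ and $\lambda\le1$, we get $\nabla^2\Psi\preceq2N^2\tau I$. Consequently,
$$\Psi(v_*+v')\le N^2\tau\|v'\|^2,\qquad\Psi(v+v')\le2\Psi(v)+2N^2\tau\|v'\|^2.\tag{16}$$
For the second inequality, add the Taylor bounds for $\Psi(v+v')$ and $\Psi(v-v')$, and use $\Psi(v-v')\ge0$.

Define
$$\Lambda(v,x)=-\Psi\Big(v+\frac{\tilde\phi(x)}N\Big)+\langle v,\tilde\phi(x)\rangle+\frac{\|\tilde\phi(x)\|^2}{2N}.$$
Expanding the square in $\Psi$ gives two identities:

- As a function of $v$, $e^{\Gamma(v,u)}$ is proportional to $\mathbb E_\nu e^{\Lambda(v,\cdot)}$.
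- As a function of $x$, $u(x)$ is proportional to $e^{\Lambda(a,x)}$, by (13).

Maximality of $a$, Jensen's inequality and (16) now give
$$\mathbb E_\nu e^{\Lambda(a,\cdot)}\ge\mathbb E_\nu e^{\Lambda(v_*,\cdot)}\ge e^{-\tau}.$$
So some $x_0$ satisfies $\Lambda(a,x_0)\ge-\tau$, and hence
$$\Psi\big(a+\tilde\phi(x_0)/N\big)\le\tau+2\|a\|+2/N\le3\tau+2\|a\|.$$
By the second inequality in (16), for every $x$,
$$0\le\Psi\big(a+\tilde\phi(x)/N\big)\le14\tau+4\|a\|.$$
The other two terms of $\Lambda(a,\cdot)$ have oscillation at most $2\|a\|$ and $2\tau$. Thus $\log u$ has oscillation at most $16\tau+6\|a\|=\theta/2$. Since $\min u\le1$, this proves (15).

**Step 4: resampling.** By (12) and $\tau\le10^{-3}$, we have $0<\theta<1$. Since $(1-\theta)e^\theta\le1$, (15) shows that
$$\pi=\frac{\mu-(1-\theta)q}\theta$$
is a probability distribution.

Draw $\mathbf X\sim Q$. Independently for each $i$, replace $X^i$ with probability $\theta$ by a fresh sample from $\pi$. Call the result $\mathbf X'$ and its law $Q'$. This Markov kernel maps $q^{\otimes N}$ to $\mu^{\otimes N}$, so
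$$\mathrm{KL}(Q'\|\mu^{\otimes N})\le\mathrm{KL}(Q\|q^{\otimes N}).$$

Because $\mathbb E_\mu\phi=0$, the conditional mean of $\bar\phi(\mathbf X')$ given $\mathbf X$ is $(1-\theta)\xi$. Each feature vector changes with probability at most $\theta$, and by at most $2$ in norm. So the conditional mean squared deviation of $\bar\phi(\mathbf X')$ is at most $4\theta/N$. The Hessian bound on $W$ gives the first inequality below, and convexity with $W\ge W(0)=0$ gives the second:
$$\mathbb E_{Q'}W(\bar\phi)\le\mathbb E_QW((1-\theta)\xi)+\frac{2\theta}\lambda\le\mathbb E_QW(\xi)+2N\tau\theta.$$
Applying (3) with the trial distribution $Q'$, we obtain
$$\log Z\ge-\mathrm{KL}(Q\|q^{\otimes N})-\mathbb E_QW(\xi)-2N\tau\theta.\tag{17}$$

**Step 5: comparison.** Let $\delta=a+\mathbb E_q\phi$, so that $\bar\phi+a=\xi+\delta$. Take the $Q$-expectation of $\log(\mathrm dQ/\mathrm dq^{\otimes N})$, and use $\mathbb E_q\log u=\frac12\mathrm{KL}(q\|\mu)$. This gives
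$$\Gamma(a,u)=-\mathrm{KL}(Q\|q^{\otimes N})-\mathbb E_QW(\xi+\delta)-\frac N2\mathrm{KL}(q\|\mu)-\frac N2\|a\|^2.\tag{18}$$
We use three elementary bounds, the second of which is Pinsker's inequality:
$$2\tau\theta\le640\tau^2+\tfrac14\|a\|^2,\qquad\mathrm{KL}(q\|\mu)\ge\tfrac12\|\mathbb E_q\phi\|^2,\qquad\|a\|^2+\|\mathbb E_q\phi\|^2\ge\tfrac12\|\delta\|^2.$$
Subtracting (17) from (18) cancels the $N$-particle divergence and leaves
$$\frac{\Gamma(a,u)-\log Z}N\le640\tau^2+\frac1{\lambda n}\sum_{j=1}^n\Big(\mathbb E_Q[w_j(\xi_j)-w_j(\xi_j+\delta_j)]-\frac\lambda8\delta_j^2\Big).$$
By (14) and Lemma A, each summand is at most
$$C\min\Big\{\frac{N^{-1-s}}{\kappa+\lambda},\ N^{-1-s/2}\Big\}\le\frac{2C}{N^{1+s}H}.$$
This proves (11), and hence the theorem. ∎
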